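# Two long forward evolutions simulate every experiment on a Hamiltonian with known Pauli labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $H$ be an $n$-qubit Hamiltonian of norm at most one whose unknown coefficients multiply $m$ known Pauli strings. Suppose that it can only be run forward, without control, for durations of at least $T$, and that known gates and ancillas are ideal. We show that two fixed durations suffice to reproduce any experiment that uses $H$ for total time $t$, including experiments with arbitrarily short, reversed or controlled evolutions. Diamond-norm error $\varepsilon$ costs $O(m^4t)+\mathrm{poly}(m,T)\log(1/\varepsilon)$ queries and polynomially many known gates. Learning $H$ and simulating the estimate costs order $t/\varepsilon$ instead. For the two durations used, the dependence $t+\log(1/\varepsilon)$ is optimal already for one qubit.

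The construction prepares eigenvectors that turn the long evolutions into exact, reversible phase gates, and then inverts the map from coefficients to phases coherently. It also shows that a map between unitary channels, defined on an analytic family, can be implemented on compact sets with $O(\log(1/\varepsilon))$ forward queries if and only if it is real-analytic. The list of labels cannot be dropped: reversing one unknown Pauli term for time $t\ge1$ with small error requires evolution time $\Omega(t\min\{1/\varepsilon,4^n\})$.

## 1 The question and the results

Whether Heisenberg-limited learning needs short evolutions was asked by Bakshi, Liu, Moitra and Tang [3] and studied by Shin, Lee and Oh [2]. The manuscript [1], which is our starting point, shows that for sparse Hamiltonians it does not. Learning is only one use of a Hamiltonian, however. The broader question is what is lost when short evolutions are forbidden.

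A learner gives a first answer. To reproduce an experiment of duration $t$ with error $\varepsilon$, estimate $H$ to accuracy $\varepsilon/t$ and simulate the estimate. The Heisenberg limit makes the cost of such an estimate at least of order $t/\varepsilon$. We show that using a Hamiltonian to high precision is exponentially cheaper than learning it to that precision.

Fix known, distinct, nonidentity Pauli strings $P_1,\dots,P_m$ on $n$ qubits, and let

$$H=\sum_{j=1}^m a_jP_j,\qquad \|H\|\le1. \tag{1}$$

The real coefficients are unknown and may vanish. For fixed $k$, all $k$-local Hamiltonians are thus covered with $m=O(n^k)$, with no assumption on the interaction graph.

A *protocol* is a finite circuit of known gates, ancillas, measurements and queries to $U(s)=e^{-iHs}$. Later steps may depend on earlier outcomes. It *implements a unitary $V$ with error $\varepsilon$* if its channel $\Lambda$, averaged over all outcomes, satisfies $\frac12\|\Lambda-V(\cdot)V^\dagger\|_\diamond\le\varepsilon$. There is no postselection, and resource bounds refer to the worst measurement history.

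An *experiment* $\mathcal E$ is a unitary circuit $V_{\mathcal E}(a)$ made of known one- and two-qubit gates and of segments

$$\exp\Big(-is\sum_j\sigma_ja_jQ_j\Big),\qquad s\ge0,\quad \sigma_j\in[-1,1]. \tag{2}$$

Each segment has its own known $s$, $\sigma_j$ and Pauli strings $Q_j$. The *duration* $t$ is the sum of the numbers $s$, and $|\mathcal E|$ is the length of the circuit's description. Segments include $e^{\pm iHs}$ for any $s$, their complex conjugates, and evolution under a single term. Controlled evolution is a product of two segments, since $|1\rangle\langle1|=(I-Z)/2$.

**Theorem 1.** Let $T>0$ and $\tau=\lceil T\rceil$. For every experiment $\mathcal E$ of duration $t$ and every $0<\varepsilon\le1/2$, there is a protocol that implements $V_{\mathcal E}(a)$ with error $\varepsilon$ for all $H$ satisfying (1). It queries only the forward, uncontrolled evolutions $U(\tau)$ and $U(\tau+1/4)$, and the number of queries is

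$$O(m^4t)+\widetilde O(m^{11}\tau^6)\log(1/\varepsilon).$$

Its known gates and classical processing are polynomial in $n,m,\tau,t,|\mathcal E|$ and $\log(1/\varepsilon)$.

Here $\widetilde O$ hides logarithms of $m\tau$ only, and the exponents are not optimized. The polynomial dependence on $T$ makes the normalization in (1) harmless. If one knows only that $|a_j|\le1$, rescaling time by $m$ leaves all costs polynomial, with two durations that differ by $1/(4m)$.

The method applies to other families of unknown unitaries. Write $PU(d)$ for the group of unitary channels in dimension $d$.

**Theorem 2.** Let $\mathcal M$ be an embedded real-analytic submanifold of $PU(d)$, without boundary, and let $\mathcal V:\mathcal M\to PU(d')$ be any map. The following are equivalent.

(a) $\mathcal V$ is real-analytic.

(b) For every compact $\mathcal K\subset\mathcal M$ there is a constant $C$ such that, for every $0<\varepsilon\le1/2$, some protocol with at most $C\log(1/\varepsilon)$ forward, uncontrolled queries to $\mathcal O$ implements $\mathcal V(\mathcal O)$ with error $\varepsilon$ for all $\mathcal O\in\mathcal K$.

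This theorem counts queries only. Proposition 8 gives a local version whose constants do not depend on the dimension. The last theorem describes the limits of Theorem 1.

**Theorem 3.** Let $\varepsilon$ be smaller than a suitable absolute constant. Consider protocols of error $\varepsilon$ with at most $N$ forward queries and total evolution time at most $S$.

(a) Let $H=a_XX+a_ZZ$ on one qubit, with $\|H\|\le1$.

- Implementing $e^{-ita_XX}$ for $t\ge2$ requires $N\ge t/5$, whatever the durations.
- Implementing $U(1/8)$ requires $S=\Omega(\log(1/\varepsilon))$ if all durations are multiples of $1/4$.
- Implementing $e^{-ia_ZZ}$ requires $S=\Omega_T(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ if all durations are at least $T$.

(b) Let $H=aP$, where both $a\in[-1,1]$ and the nonidentity $n$-qubit Pauli string $P$ are unknown. Implementing $e^{+iHt}$ for $t\ge1$ requires

$$S=\Omega\big(t\min\{1/\varepsilon,\,4^n\}\big),$$

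even with controlled and arbitrarily short queries.

The learner of [1] needs no list of labels and simulates an $m$-sparse evolution at cost $\widetilde O_T(\mathrm{poly}(m)\,t/\varepsilon)$. By part (b), this dependence on $t$ and $\varepsilon$ is optimal up to logarithms when $4^n\ge1/\varepsilon$. A list of labels changes it to $t+\log(1/\varepsilon)$.

### 1.1 Relation to previous work

Shin, Lee and Oh [2] emulate short steps by long ones with a learned correction, so their accuracy is tied to that of an estimate. Odake, Kristjánsson, Soeda and Murao [4] implement linear transformations of an unknown Hamiltonian by a randomized product formula. It uses order $t^2/\varepsilon$ queries whose durations shrink with $\varepsilon$.

An arbitrary $d$-dimensional unitary can be inverted exactly with $\Theta(d^2)$ queries [5, 6]. Exact inversion is cheaper for special commutation patterns [7], or when the terms generate a small algebra [8]. A general list of $m$ strings generates an algebra of exponential dimension.

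Without ancillas, Sardharwalla et al. [9] obtain polylogarithmic refocusing in fixed dimension. Chen [10] obtains inversion near the identity with $O(d^2\log(d/\varepsilon))$ queries. He also implements analytic transformations of $k$ unknown gates with $O(\log^{k(d^2-1)}(1/\varepsilon))$ queries, and shows that this order is necessary in his ancilla-free model. Theorem 2 reduces the exponent to one when ancillas are allowed. We know of no earlier protocol, even for time reversal with short queries, whose cost is polynomial in both $m$ and $\log(1/\varepsilon)$ for every list of labels.

Several ingredients are borrowed.

- The use of two durations to obtain an invertible response, the paired Choi-state test, and the observable $O_P$ of Section 7 come from [1].
- Isolating an eigenphase with a known gate, and the probes $|I\rangle\pm|P\rangle$, come from the eigenphase engineering of Shin and Tong [11]. They measure the phases using approximate eigenvectors. We prepare the true eigenvectors and use them for phase kickback, following Kitaev [12].
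- The counter in Lemma 6 adapts a standard device from noisy computation [13].
- The branching representation in Section 4 is in the style of Le Jan and Sznitman [14].
- The circuit in Section 5 is a multivariate, operator-valued form of Alase's interpolation circuit [15].
- Theorem 3(b) is an approximate version of the differentiation argument in [6].

Theorem 2 parallels the theorem of Nacu and Peres [16] that fast Bernoulli factories correspond to real-analytic functions.

### 1.2 Notation and organization

Outside Theorem 2, $d=2^n$. The Choi vector of an operator $K$ is $|K\rangle=(K\otimes I)\,d^{-1/2}\sum_z|z\rangle|z\rangle$, so $\langle K|K'\rangle=d^{-1}\mathrm{Tr}(K^\dagger K')$. Unmarked norms of operators are operator norms. For a word $w=w_1\cdots w_k$ we write $|w|=k$ and $x_w=x_{w_1}\cdots x_{w_k}$. Throughout, $h=1/4$.

Section 2 estimates the coefficients to an accuracy independent of $\varepsilon$. Section 3 turns the remaining error into phase gates, and Section 4 recovers that error as an analytic function of the phases. Section 5 applies such functions coherently. Section 6 proves Theorems 1 and 2, and Section 7 proves Theorem 3. Appendix A constructs the known circuits.

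## 2 A coarse estimate from two fixed durations

Repeating each of the two evolutions $k$ times produces a difference of durations $kh$. The common duration $k\tau$ cancels in an overlap.

**Lemma 4.** Let $0<\eta,p\le1/2$ and $K=\lceil\log_2(4\pi/\eta)\rceil$. With $O(mK^2\eta^{-2}\log(mK/p))$ queries to $U(\tau)$ and $U(\tau+h)$, one can compute a rational $\hat a\in[-1,1]^m$ such that $\|\hat a-a\|_\infty\le\eta$, except with probability $p$.

*Proof.* For $1\le k\le K$, prepare $|U(\tau)^k\rangle\otimes|U(\tau+h)^k\rangle$. Consider the known unitary that swaps the two Choi registers and then applies $P_j$ to the first. Its expectation is

$$\langle P_j|U(kh)\rangle\,\overline{\langle I|U(kh)\rangle}.$$

A Hadamard test gives a $\pm1$ variable whose mean $g_j(k)$ is minus the imaginary part of this number. In an eigenbasis of $H$, with eigenvalues $\mu_\alpha$,

$$g_j(k)=d^{-2}\sum_{\alpha,\beta}(P_j)_{\alpha\alpha}\sin\big(kh(\mu_\alpha-\mu_\beta)\big),\qquad a_j=d^{-2}\sum_{\alpha,\beta}(P_j)_{\alpha\alpha}(\mu_\alpha-\mu_\beta).$$

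Each angle $\varphi=h(\mu_\alpha-\mu_\beta)$ has modulus at most $1/2$. The series for $\arcsin$ has nonnegative rational coefficients with sum $\pi/2$. Truncate $\varphi=\arcsin(\sin\varphi)$ at degree $K$ and expand the odd powers of the sine. This gives rational $c_k$ with

$$\sum_k|c_k|\le\frac\pi2,\qquad\Big|\varphi-\sum_{k\le K}c_k\sin k\varphi\Big|\le\frac\pi2\,2^{-K}.$$

Hence $h^{-1}\sum_kc_kg_j(k)$ is within $\eta/2$ of $a_j$. It suffices to estimate each $g_j(k)$ within $\eta/(4\pi)$, and Hoeffding's inequality gives the stated cost. Clipping to $[-1,1]$ does not increase the error. ∎

## 3 Exact phase gates from prepared eigenvectors

The next three sections use only the following structure. A *local family with constants $B,b\ge1$* consists of a power series

$$W(x)=I+\sum_{|w|\ge1}W_wx_w,\qquad\|W_w\|\le B^{|w|},$$

in $m$ variables, together with known unit vectors $\chi_0,\dots,\chi_m$. We require that:

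- $W(x)$ is unitary for real $x$ with $\|x\|_\infty<1/(mB)$;
- $\langle\chi_0|W_k|\chi_0\rangle=0$ for $1\le k\le m$;
- the $m\times m$ matrix $J_{jk}=i\langle\chi_j|W_k|\chi_j\rangle$ has an inverse with entries of modulus at most $b$.

To such a family we attach the numbers

$$M=2m+1,\qquad r=\frac1{32mbM^2B^2},\qquad\rho=\frac r{3mb},\qquad\eta=\frac\rho{64mB}. \tag{3}$$

### 3.1 The compensated pair

Let $H_0=\sum_j\hat a_jP_j$ and $x=a-\hat a$. Define

$$W^+=e^{iH_0h}U(\tau+h)e^{iH_0\tau},\qquad W^-=U(\tau)e^{iH_0\tau}.$$

On two Choi registers, put $W(x)=(W^+\otimes I)\otimes(W^-\otimes I)$ and

$$\chi_0=|I\rangle\otimes|I\rangle,\qquad\chi_j=\frac{|I\rangle+|P_j\rangle}{\sqrt2}\otimes\frac{|I\rangle-|P_j\rangle}{\sqrt2}.$$

One application of $W$ costs two allowed queries.

**Lemma 5.** If $\|H_0\|\le2$, these data form a local family with $B=3\tau$ and $b=32$. The singular values of $J/h$ lie in $[1/2,1]$.

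*Proof.* Put $P_k(s)=e^{iH_0s}P_ke^{-iH_0s}$. The operators $W^+$ and $W^-$ are the propagators of $\sum_kx_kP_k(s)$ over $[-\tau,h]$ and $[-\tau,0]$. Placing these intervals end to end makes $W$ a propagator over an interval of length $\ell=2\tau+h$. Its generator is $\sum_kx_kG_k(s)$, where each $G_k(s)$ is a known Hermitian unitary. For $|w|=k$, the Dyson series gives

$$W_w=\frac{(-i\ell)^k}{k!}\,\mathbb E\big[G_{w_1}(s_1)\cdots G_{w_k}(s_k)\big], \tag{4}$$

where $s_1\ge\dots\ge s_k$ are sorted uniform times. Thus $\|W_w\|\le B^k$.

For traceless $K$, the expectation of $K\otimes I$ is zero in $|I\rangle$, and is $\pm\langle P_j|K\rangle$ in $(|I\rangle\pm|P_j\rangle)/\sqrt2$. This proves the condition on $\chi_0$. It also shows that the two integrals over $[-\tau,0]$ cancel in $J$, leaving

$$J_{jk}=\int_0^h\langle P_j|e^{isA}|P_k\rangle\,ds,\qquad A=\mathrm{ad}_{H_0}. \tag{5}$$

The vectors $|P_k\rangle$ are orthonormal, and $A$ is self-adjoint with norm at most $4$. So $\|J/h\|\le1$ and $\|J/h-I\|\le2h=1/2$. In particular $\|J^{-1}\|\le8$. ∎

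### 3.2 Preparing and using the eigenvectors

Consider any local family and a real $x$ with $\|x\|_\infty\le\eta$. Then

$$\|W(x)-I\|\le\gamma:=2mB\eta=\rho/32<1/100.$$

Let $\omega=e^{2\pi i/3}$. Set $\omega_0=\bar\omega$ and $\omega_j=\omega$ for $j\ge1$, and define the known unitaries

$$R_j=|\chi_j\rangle\langle\chi_j|+\omega_j\big(I-|\chi_j\rangle\langle\chi_j|\big).$$

Because $R_j$ is normal, every matrix on the segment from $R_j$ to $R_jW$ has its spectrum in the two discs of radius $\gamma$ about $1$ and $\omega_j$. By continuity, $R_jW$ has exactly one eigenvalue in the first disc, counted with multiplicity. Write it as $e^{-i\theta_j}$ with $|\theta_j|\le2\gamma$, and let $\psi_j$ be a unit eigenvector. Since $\|(R_j-I)\psi_j\|\le2\gamma$ and $|\omega_j-1|^2=3$,

$$|\langle\chi_j|\psi_j\rangle|^2\ge1-4\gamma^2/3. \tag{6}$$

Define the phases

$$y_j=y_j(x)=\theta_j-\theta_0,\qquad|y_j|\le\rho/8.$$

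**Lemma 6.** Let $1\le j\le m$.

(a) Given $\psi_j\otimes\psi_0$, either gate $\mathrm{diag}(1,e^{\pm iy_j})$ can be applied to a qubit exactly, up to a global phase, with one uncontrolled use of $W$. The state $\psi_j\otimes\psi_0$ is returned unchanged.

(b) With $N$ uses of $W$, that state can be prepared within trace distance $e^{-N/64}$.

*Proof.* The unitary

$$|0\rangle\langle0|\otimes R_jW\otimes I+|1\rangle\langle1|\otimes I\otimes R_0W \tag{7}$$

needs one use of $W$ between two controlled swaps. On $\psi_j\otimes\psi_0$ it applies $e^{-i\theta_j}\mathrm{diag}(1,e^{iy_j})$ to the control qubit. Conjugating the control by $X$ reverses the sign. This proves (a).

For (b), a *test* applies (7) with the control in $|+\rangle$, and passes if the control is then found in $|+\rangle$. Begin with a pair $\chi_j\otimes\chi_0$ and a counter $s=0$. A pass raises the counter by one. A failure lowers it by one if it is positive, and otherwise causes the pair to be replaced by a fresh one. Output the current pair after $N$ tests.

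Both Kraus operators of a test are diagonal in a product eigenbasis of $R_jW$ and $R_0W$. To compute the final overlap with $\psi_j\otimes\psi_0$, we may therefore measure every fresh pair in that basis. Call the pair *good* if the result is $\psi_j\otimes\psi_0$. By (6), this has probability at least $0.9$.

A pair with eigenvalues $(\lambda,\mu)$ passes with probability $|\lambda+\mu|^2/4$. For a good pair this is at least $0.9$. For any other pair, the eigenvalues are within $\gamma$ of $(1,\bar\omega)$, $(\omega,1)$ or $(\omega,\bar\omega)$. In each case the sum of the two numbers has modulus one, so the pair passes with probability at most $(1/2+\gamma)^2<0.3$.

Let $\Phi=s+1$ when the current pair is good, and $\Phi=-s$ otherwise. Initially $\Phi\ge0$. Each test changes $\Phi$ by at most one. Given the past, it raises $\Phi$ with probability at least $0.7\cdot0.9$, so the conditional drift exceeds $1/4$. The Azuma–Hoeffding inequality bounds the probability of ending with $\Phi\le0$ by $e^{-N/32}$. The output thus has fidelity at least $1-e^{-N/32}$ with $\psi_j\otimes\psi_0$. ∎

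The preparation error is paid once, however many phase gates are applied afterwards.

## 4 Inverting the full response

To first order, $y=Jx$. Exponential precision requires inverting all orders, and the inverse series has exponentially many terms of each degree. We write it as an expectation over random trees. This proves convergence and later gives a circuit.

**Lemma 7.** There is a holomorphic map $\xi$ on the complex polydisc $\|y\|_\infty<\rho$ such that $\|\xi(y)\|_\infty\le r/2$, the vector $\xi(y)$ is real for real $y$, and

$$\xi(y(x))=x\qquad\text{for all real }x\text{ with }\|x\|_\infty\le\eta.$$

*Proof.* We first find an equation for the phases. Put $y_0=0$ and

$$E_j=e^{i(\theta_0+y_j)}W(x)-I,\qquad\beta_j=(\bar\omega_j-1)^{-1}.$$

Then $\|E_j\|\le2\gamma$ and $|\beta_j|<1$. With $c=\langle\chi_j|\psi_j\rangle\ne0$, the eigenvalue equation reads

$$E_j\psi_j=(R_j^\dagger-I)\psi_j=\beta_j^{-1}(\psi_j-c\chi_j).$$

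It follows that $\psi_j=c(I-\beta_jE_j)^{-1}\chi_j$ and $\langle\chi_j|E_j|\psi_j\rangle=0$. Therefore

$$\sum_{p\ge1}\beta_j^{p-1}\langle\chi_j|E_j^p|\chi_j\rangle=0,\qquad0\le j\le m. \tag{8}$$

Set $u=(\theta_0,x_1,\dots,x_m)$, and let $v=(u,y)$ be the list of all $M$ variables. Expand $E_j=\sum_{|w|\ge1}E_{j,w}v_w$. A word consisting of $e$ letters $\theta_0$, then $e'$ letters $y_j$, then a word $w'$ in the $x$-variables, receives the coefficient $i^{e+e'}W_{w'}/(e!\,e'!)$, where $W_\emptyset=I$. All other words receive zero. Thus $\|E_{j,w}\|\le B^{|w|}$.

The coefficient of $v_w$ in (8) is

$$N_{j,w}=\sum_{w=w^1\cdots w^p}\beta_j^{p-1}\langle\chi_j|E_{j,w^1}\cdots E_{j,w^p}|\chi_j\rangle. \tag{9}$$

The sum runs over the $2^{|w|-1}$ ways to cut $w$ into nonempty consecutive pieces. Hence $|N_{j,w}|\le\frac12(2B)^{|w|}$, and all rearrangements converge absolutely for $\|v\|_\infty\le r$.

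The linear part of (8) is $i\theta_0$ for $j=0$, and $i(\theta_0+y_j-(Jx)_j)$ otherwise. Solving the linear part gives

$$u_l=\sum_{j=1}^mc_{lj}y_j+\sum_{|w|\ge2}C_{l,w}v_w,\qquad0\le l\le m. \tag{10}$$

Here $c_{0j}=0$ and $C_{0,w}=iN_{0,w}$, while for $l\ge1$

$$c_{lj}=(J^{-1})_{lj},\qquad C_{l,w}=i\sum_j(J^{-1})_{lj}(N_{0,w}-N_{j,w}). \tag{11}$$

Consequently $|c_{lj}|\le b$ and $|C_{l,w}|\le mb(2B)^{|w|}$.

Now fix a complex $y$ with $\|y\|_\infty\le\rho$. Grow a random tree whose vertices have the variables as types, making all choices independently.

- A vertex of type $y_j$ is a leaf of weight $y_j/r$.
- With probability $3/4$, a vertex of type $u_l$ is a leaf. It chooses $j$ uniformly and has weight $4mc_{lj}y_j/(3r)$.
- With probability $2^{-k-1}$, for each $k\ge2$, a vertex of type $u_l$ chooses a uniform word $w$ of length $k$. It has weight $2^{k+1}M^kr^{k-1}C_{l,w}$ and one child for each letter of $w$.

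By (3), leaf weights have modulus at most $1/2$. The other weights have modulus at most

$$\frac{2mb}r(4MBr)^k\le32mbM^2B^2r=1. \tag{12}$$

The mean number of children is at most $\sum_{k\ge2}k2^{-k-1}=3/4$, so the tree is almost surely finite. For a root of type $u_l$, define

$$\xi_l(y)=r\,\mathbb E[\text{product of all weights}],\qquad\xi=(\xi_1,\dots,\xi_m). \tag{13}$$

This is a uniformly convergent sum of polynomials in $y$. It is therefore holomorphic, and it is bounded by $r/2$ because every finite tree has a leaf.

Take $y=y(x)$ and the corresponding $u$, so that $\|v\|_\infty\le r$. Equation (10) says that $u_l/r$ is the expected product of the root weight and the values $v/r$ of the children's types. Substitute (10) repeatedly. After $g$ steps, $u_l/r$ is the expected product of the weights in generations below $g$ and the values $v/r$ in generation $g$. Every factor has modulus at most one, and the tree is finite. Dominated convergence gives $u_l=\xi_l(y)$.

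Finally, the map $x\mapsto y(x)$ is continuous on the open real cube, and we have just shown that it is injective. By invariance of domain its image is open in $\mathbb R^m$. The real-analytic function $\mathrm{Im}\,\xi$ vanishes there, so it vanishes on all of $(-\rho,\rho)^m$. ∎

## 5 Using the phases without measuring them

Measuring $y$ would bring back the Heisenberg limit. Instead we evaluate the target in superposition on a coarse grid of phases, and let interference interpolate between the grid points.

**Proposition 8.** Let $W$ be a local family. Let $V(x)$ be holomorphic for $\|x\|_\infty<r$ and unitary for real $x$, with

$$\|V(x)\|\le\exp\big(\kappa\|\mathrm{Im}\,x\|_\infty\big).$$

For $0<\varepsilon\le1/2$, one protocol implements $V(x)$ with error $\varepsilon$ for all real $x$ with $\|x\|_\infty\le\eta$, using

$$O\Big(m^3b\kappa+\frac{m^2}\rho\log\frac m{\rho\varepsilon}\Big)$$

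forward, uncontrolled applications of $W(x)$. The implied constant is absolute.

*Proof.* We construct a smooth periodic version of the target, interpolate it, and amplify the result.

**A periodic target.** Let $L\ge2$ be an integer, and put $F=V\circ\xi$ and $\Omega=4(\kappa r+L)/\rho$. Cauchy's estimate gives $|\partial_j\xi_l|\le4r/\rho$ for $\|y\|_\infty\le3\rho/4$. Take a real $y$ with $\|y\|_\infty\le\rho/2$. Since $\xi(y)$ is real,

$$\|F(y+\zeta e_j)\|\le e^{4\kappa r|\zeta|/\rho}\le e^{\Omega|\zeta|}\qquad(|\zeta|\le\rho/4).$$

For $1\le k\le L$, the radius $k/\Omega$ is at most $\rho/4$. Cauchy's estimate on that circle gives $\|\partial_j^kF(y)\|\le(e\Omega)^k$.

Let $\phi$ be the indicator of $[-\rho/4,\rho/4]$, convolved $L+1$ times with the uniform density on an interval centered at zero of half-width $\rho/(8(L+1))$. It takes values in $[0,1]$, equals one on $[-\rho/8,\rho/8]$, and vanishes outside $[-3\rho/8,3\rho/8]$. It is $C^L$, with

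$$|\phi^{(k)}|\le\big(8(L+1)/\rho\big)^k\le(4\Omega)^k.$$

Extend $f(y)=F(y)\prod_j\phi(y_j)$ by zero, and then periodically with period $2\pi$ in each variable. We have

$$\|f\|\le1,\qquad f(y(x))=V(x),\qquad\|\partial_j^Lf\|\le(7\Omega)^L.$$

Put $D=\lceil14\Omega\rceil$. Truncating the Fourier series of $f$ in one variable at degree $D$ causes a uniform error of at most

$$\sum_{|k|>D}(7\Omega/|k|)^L\le2D\,2^{-L}. \tag{14}$$

**Interpolation.** Choose a power of two $q$ with $4mD\le q<8mD$. In $\mathbb C^q$, let $|e\rangle$ be the uniform superposition of $0,\dots,q-1$, and let $|e'\rangle$ be that of $D,\dots,q-1-D$. Put $Z(y)=\sum_\nu e^{i\nu y}|\nu\rangle\langle\nu|$. The vectors $|\hat s\rangle=Z(s)|e\rangle$, for the $q$ grid points $s=2\pi\nu/q$, form the Fourier basis.

For an operator-valued periodic function $g$ of one variable, define

$$M_g=\sum_s|\hat s\rangle\langle\hat s|\otimes g(s),\qquad(\mathcal Ig)(y)=\frac{\langle e'|Z(y)^\dagger M_gZ(y)|e\rangle}{\sqrt{1-2D/q}}.$$

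In the supremum norm, $\|\mathcal I\|\le(1-2D/q)^{-1/2}$. If $g(s)=e^{iks}$, then $\langle\nu|M_g=\langle\nu+k\bmod q|$. For $|k|\le D$, no index in the support of $|e'\rangle$ wraps around, and so $\mathcal Ig=g$. Thus $\mathcal I$ reproduces all trigonometric polynomials of degree at most $D$.

Let $\mathcal I_j$ act on variable $j$. Since $\alpha:=(1-2D/q)^{m/2}\ge1/\sqrt2$, every product of distinct $\mathcal I_j$ has norm at most $\sqrt2$. Telescoping and (14) give

$$\|\mathcal I_1\cdots\mathcal I_mf-f\|_\infty\le\sqrt2\sum_j\|\mathcal I_jf-f\|_\infty\le\sqrt2\,m(1+\sqrt2)\,2D\,2^{-L}\le\delta:=7mD\,2^{-L}.$$

**The circuit.** On $m$ registers of dimension $q$, perform these steps.

1. Prepare $|e\rangle^{\otimes m}$ and apply $\bigotimes_jZ(y_j)$.
2. Apply a known unitary whose zero-ancilla block is $M_f/(2\alpha)$, where $M_f$ is defined on the product grid.
3. Apply $\bigotimes_jZ(y_j)^\dagger$ and unprepare $|e'\rangle^{\otimes m}$.

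By Lemma 6(a), each $Z(y_j)^{\pm1}$ costs $q-1$ uses of $W$. The phase gates are applied unconditionally to the bits of the register, so their extra phases are global. The resulting circuit $\mathcal A$ and its inverse are therefore both available up to a global phase. The zero-ancilla block $K$ of $\mathcal A$ satisfies $\|K-V(x)/2\|\le\delta$.

Apply one round of oblivious amplitude amplification [17]. If $\mathcal R$ reflects about the zero-ancilla subspace, then $-\mathcal A\mathcal R\mathcal A^\dagger\mathcal R\mathcal A$ has block $3K-4KK^\dagger K$. This is within $15\delta$ of $V(x)$. Hence, on every input, including one entangled with a reference, the output vector is within $\sqrt{30\delta}$ of the ideal vector.

Choose $L=\lceil C\log(m(1+\kappa r)/(\rho\varepsilon))\rceil$, with $C$ an absolute constant large enough that $\sqrt{30\delta}\le\varepsilon/2$. Prepare each of the $m$ eigenvector pairs within $\varepsilon/(2m)$, using $O(m\log(m/\varepsilon))$ applications of $W$ in total. The three runs of $\mathcal A^{\pm1}$ use at most $6mq=O(m^2(\kappa r+L)/\rho)$ further applications. The stated bound follows from $\log(1+\kappa r)\le\kappa r$ and $r/\rho=3mb$. ∎

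## 6 Total cost and the analytic characterization

### 6.1 Proof of Theorem 1

Take $B=3\tau$ and $b=32$ in (3). Then $\rho^{-1}=O(m^4\tau^2)$ and $\eta^{-1}=O(m^5\tau^3)$. Run Lemma 4 with this $\eta$ and $p=\varepsilon/3$, before touching the input. It uses $\widetilde O(m^{11}\tau^6)\log(1/\varepsilon)$ queries. On success $\|H_0\|\le1+m\eta\le2$, so Lemma 5 applies.

Put $V(x)=V_{\mathcal E}(\hat a+x)$. This function is entire and is unitary for real $x$. For complex $x$, a segment (2) has norm at most $\exp(s\sum_j|\mathrm{Im}\,x_j|)$. Proposition 8 therefore applies with $\kappa=mt$. At error $\varepsilon/3$, it uses

$$O(m^4t)+\widetilde O(m^6\tau^2)\log(1/\varepsilon)$$

queries. Appendix A compiles all known operations at polynomial cost and with additional error $\varepsilon/3$. Adding the three errors proves the theorem. ∎

### 6.2 Proof of Theorem 2

We use the two-constants theorem [18] in the following form. Fix $R>1$. There is a continuous function $\vartheta>0$ on the polydisc $\|z\|_\infty<R$, equal to one on $[-1,1]^m$, with this property. If $g$ is holomorphic and bounded by $\Gamma$ on the polydisc, and bounded by $\delta\le\Gamma$ on $[-1,1]^m$, then

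$$|g(z)|\le\delta^{\vartheta(z)}\,\Gamma^{1-\vartheta(z)}. \tag{15}$$

For $m=1$, the function $\vartheta$ is the harmonic measure of the segment. Applying that case in each variable gives the general case, with $\vartheta$ a product.

**Analyticity is sufficient.** Near a point of $\mathcal K$, choose an analytic chart $x$ centered there, and analytic special-unitary representatives $O(x)$ and $V(x)$ of the oracle and the target. The derivatives $G_k=iO(0)^\dagger\partial_kO(0)$ are Hermitian, traceless and linearly independent.

Put $W(x)=O(0)^\dagger O(x)\otimes I$ and $\chi_0=|I\rangle$. Let $\chi_j$ purify $(I+cG_j)/d$, for a small $c>0$. Then $J_{jk}=c\langle G_j|G_k\rangle$ is invertible. By Cauchy's estimates, these data form a local family for large enough $B$ and $b$.

Increase $B$ until $V$ is holomorphic near the closed polydisc of radius $r$. It is Lipschitz there and unitary at real points, so $\|V(x)\|\le1+\kappa\|\mathrm{Im}\,x\|_\infty$ for some $\kappa$. Proposition 8 now gives protocols with $O(\log(1/\varepsilon))$ queries on a neighborhood that does not depend on $\varepsilon$.

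Finitely many such neighborhoods cover $\mathcal K$. Let $\lambda$ be a Lebesgue number of this cover in the diamond metric. Process tomography to the fixed accuracy $\lambda/3$, with failure probability $\varepsilon/2$, takes $O(\log(1/\varepsilon))$ queries. It identifies a neighborhood containing the oracle. Run the protocol of that neighborhood with error $\varepsilon/2$.

**Analyticity is necessary.** Scale a chart about a given point so that the channel $\mathcal O_x$ extends to a holomorphic family of linear maps on $\|z\|_\infty<2$, with $\|\mathcal O_z\|_\diamond\le2$. Apply (b) to the image of $[-1,1]^m$ with $\varepsilon=e^{-k}$.

After padding with dummy queries, the output $\Lambda_k(x)$ is a composition of known channels and at most $Ck$ copies of $\mathcal O_x\otimes\mathrm{id}$. It extends holomorphically with norm at most $2^{Ck}$. Each matrix entry of $\Lambda_{k+1}-\Lambda_k$ is thus at most $4e^{-k}$ on the real cube, and at most $4\cdot2^{C(k+1)}$ on the polydisc.

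Near $z=0$, the exponent $\vartheta(z)$ is close to one. By (15), these differences decay geometrically on a fixed complex neighborhood of zero. The limit of $\Lambda_k$ is holomorphic there, and it equals the target at real points. ∎

## 7 Lower bounds

Purify the protocol. Its finitely many histories define finitely many switching times in $[0,S]$. Subdividing at all of them writes it as known unitaries interleaved with operators $\exp(-is_l\,\Pi_l\otimes H)$. Here the $\Pi_l$ are known projectors, $s_l\ge0$, and $\sum_ls_l\le S$. In particular, the expectation of an observable of norm one extends to an entire function of the coefficients, bounded by

$$\exp\Big(2S\sum_j|\mathrm{Im}\,a_j|\Big). \tag{16}$$

### 7.1 Known labels: proof of Theorem 3(a)

Let $H_\alpha=\cos\alpha\,Z+\sin\alpha\,X=e^{-i\alpha Y/2}Ze^{i\alpha Y/2}$. For every duration, the evolutions under $H_\alpha$ and under $Z$ differ by at most $\alpha$. Choose $\alpha=\arcsin(\pi/(2t))\le\pi^2/(4t)$. The two targets send $|0\rangle$ to orthogonal states. Replacing the queries one at a time gives $N\alpha\ge1-2\varepsilon\ge1/2$, so $N\ge t/5$.

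For the other two claims, use the input $|+\rangle$, and let $p$ be the expectation of $X$ in the output.

Suppose that all durations are multiples of $1/4$. Take $H=aZ$ and the target $U(1/8)$. The function $p(a)-\cos(a/4)$ has modulus at most $2\varepsilon$ on $[-1,1]$. Every query channel has period $4\pi$ in $a$, so at $a=4\pi$ this function equals $p(0)+1\ge1$. Equations (15) and (16), with $R=13$, give $1\le\varepsilon^ce^{C(S+1)}$ for absolute constants $c,C>0$. Hence $S=\Omega(\log(1/\varepsilon))$.

Now allow all durations of at least $T$, and take the target $e^{-ia_ZZ}$. The function $p-\cos2a_Z$ has modulus at most $2\varepsilon$ on $[-1/2,1/2]^2$. By (15) and (16), it is at most $\varepsilon^ce^{C(S+1)}$ on the complex unit polydisc.

On the complex line $(a_Z,a_X)=(z,iz)$ we have $H^2=0$, so $e^{\pm iHs}$ is affine in $z$. There $p$ is a polynomial of degree at most $2N$. Cauchy's estimate for the coefficient of $z^{2N+2}$ in $p-\cos2z$ gives

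$$\frac1{(2N+2)!}\le\varepsilon^ce^{C(S+1)}.$$

We may take $N\le S/T$, and the last claim follows. ∎

### 7.2 An unknown label: proof of Theorem 3(b)

Apply the protocol to half of $|I\rangle$. Let $\Psi_P(a)$ be the final pure state of the output, the reference and all other registers. Let $g_P(a)$ be its expectation of

$$O_P=i|P\rangle\langle I|-i|I\rangle\langle P|.$$

We compare two bounds on $g_P'(0)$.

The ideal expectation is $\sin2at$. The difference $g_P(a)-\sin2at$ has modulus at most $2\varepsilon$ on $[-1,1]$, and at most $2e^{4(S+t)}$ on the circle $|a|=2$. Its Taylor polynomial of some degree $K=O(S+t+\log(1/\varepsilon))$ is therefore bounded by $3\varepsilon$ on $[-1,1]$. Bernstein's inequality bounds the derivative of that polynomial at zero by $3K\varepsilon$. Thus, for every $P\ne I$,

$$g_P'(0)\ge2t-C\varepsilon\big(S+t+\log(1/\varepsilon)\big). \tag{17}$$

For the opposite bound, note that $\Psi=\Psi_P(0)$ does not depend on $P$. Write $\Psi=\sum_P|P\rangle|e_P\rangle$ and $\Psi_0=|I\rangle|e_I\rangle$. Correctness at $H=0$ gives

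$$\|\Psi-\Psi_0\|^2=\sum_{P\ne I}\|e_P\|^2\le\varepsilon.$$

Let $\mathcal U_l$ be the product of the known unitaries after step $l$, and put $\widetilde P_l=\mathcal U_l(\Pi_l\otimes P)\mathcal U_l^\dagger$. This operator acts trivially on the reference. We have

$$\Psi_P'(0)=-i\sum_ls_l\widetilde P_l\Psi,\qquad O_P\Psi=iP^{\mathsf T}_{\rm ref}\Psi_0-i|I\rangle|e_P\rangle.$$

Therefore

$$g_P'(0)\le-2\sum_ls_l\,\mathrm{Re}\langle\Psi_0|P^{\mathsf T}_{\rm ref}\widetilde P_l|\Psi\rangle+2S\|e_P\|. \tag{18}$$

Summed over all Pauli strings, $d^{-2}\sum_PP\otimes P^{\mathsf T}=|I\rangle\langle I|$. Hence $\Pi_l'=d^{-2}\sum_PP^{\mathsf T}_{\rm ref}\widetilde P_l$ is an orthogonal projector, and

$$\mathrm{Re}\langle\Psi_0|\Pi_l'|\Psi\rangle\ge\|\Pi_l'\Psi_0\|^2-\sqrt\varepsilon\,\|\Pi_l'\Psi_0\|\ge-\varepsilon/4.$$

The identity string contributes at most $d^{-2}$ to this quantity. Also $d^{-2}\sum_{P\ne I}\|e_P\|\le\sqrt\varepsilon/d$. Summing (18) now gives

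$$d^{-2}\sum_{P\ne I}g_P'(0)\le2S\Big(\frac\varepsilon4+\frac1{d^2}+\frac{\sqrt\varepsilon}d\Big)\le3S(\varepsilon+d^{-2}).$$

Some $P\ne I$ thus has $g_P'(0)\le4S(\varepsilon+4^{-n})$. For small $\varepsilon$ and $t\ge1$, comparison with (17) gives $t\le C'S(\varepsilon+4^{-n})$. ∎

## 8 What the results establish

With a polynomial list of possible terms and ideal known controls, two long forward evolutions are as strong as short, reversed and controlled access combined. The overhead is polynomial, and precision enters the query count through an additive logarithm. Some growth with the length of the list is unavoidable. For the list of all $m=4^n-1$ strings and small $\varepsilon\le1/m$, Theorem 3(b) gives total evolution time $\Omega(mt)$.

Without a list, the obstruction comes from terms too weak to be found. Suppose that an $m$-sparse Hamiltonian has all nonzero coefficients of modulus at least $\mu$. Running the learner of [1] at accuracy $\mu/3$, and taking a majority over $O(\log(1/\varepsilon))$ runs, finds the labels. Theorem 1 then applies, at the additional cost $\widetilde O_T(\mathrm{poly}(m)/\mu)\log(1/\varepsilon)$.

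The protocol needs entangling controls and keeps $O(mn)$ qubits of eigenvector states coherent, besides its workspace. We prove no tolerance to noise of fixed strength. The additive bound also uses the description of the whole experiment in advance. Simulating its segments one at a time incurs the logarithmic cost for each segment.

## A Known circuits and numerical precision

This appendix completes the proof of Theorem 1. Call a family of contractions $K_z$, indexed by bit strings, *encodable* if one can construct in polynomial time a known circuit, controlled by $z$, whose zero-ancilla block is within $\delta$ of $K_z$. Here "polynomial" refers to $n,m,\tau,t,|\mathcal E|,\log(1/\varepsilon),\log(1/\delta)$ and the length of $z$. Scalars count as $1\times1$ matrices. We use four rules.

1. Products of polynomially many encodable factors are encodable, using separate ancillas. Encodability is preserved by compression through efficiently implementable isometries, and by multiplication by efficiently computable scalars of modulus at most one.
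2. If $z$ can be sampled classically in polynomial time to total variation error $\delta$, then $\mathbb EK_z$ is encodable. Prepare the random bits in uniform superposition, compute $z$, apply the circuit for $K_z$, uncompute $z$, and unprepare the bits.
3. If $K$ is Hermitian and encodable, then $e^{-isK}$ is encodable for polynomially bounded $s$.
4. If $K$ is encodable and its singular values are at least $1/2$, then $K^{-1}/8$ is encodable.

Rules 3 and 4 are the robust Hamiltonian simulation and matrix inversion theorems of [19]. They use the given circuit and its inverse $O(|s|+\log(1/\delta))$ and $O(\log(1/\delta))$ times, respectively. Their rotation angles are computable in polynomial time [20]. We nest the rules only to constant depth, so all costs remain polynomial.

**The coefficients.** Since $|\hat a_j|\le1$, the matrix $H_0/m$ is encodable. By rules 1 and 3, so are $e^{iH_0s}$ for $|s|\le B$ and the unitaries $G_k(s)$, with $s$ stored in the index. The latter are Lipschitz in $s$ apart from one jump, so polynomially many bits suffice for each time. By (4) and rule 2, $W_w/B^{|w|}$ is encodable.

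The states $\chi_j$ and the isometry $|k\rangle\mapsto|P_k\rangle$ have polynomial circuits. Equation (5) shows that $J/h$ is encodable. By Lemma 5 and rule 4, so is $J^{-1}/32=J^{-1}/b$, and hence each of its entries.

By (9), the number $2N_{j,w}/(2B)^{|w|}$ is an average, over uniformly random cuts, of encodable products. By (11), $C_{l,w}/(mb(2B)^{|w|})$ is then encodable. The bounds on the weights in Section 4 used exactly these normalizations. Thus every vertex weight is encodable when a real $y$ is supplied in the index.

**The inverse map.** Each internal vertex of the random tree has at least two children. A tree with more than $2L'$ vertices therefore has more than $L'$ leaves, and its product of weights has modulus at most $2^{-L'}$. Stop the sampling and return zero as soon as the tree exceeds this size. With $L'=\lceil\log_2(1/\delta)\rceil$, the sampler runs in polynomial time and changes the expectation in (13) by at most $\delta$. Rules 1 and 2 show that $\xi_l(y)/r$ is encodable.

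**The target on the grid.** For a grid point $y$ in the support of the cutoff, the Hermitian matrix

$$\frac1{2m}\sum_j\sigma_j\big(\hat a_j+\xi_j(y)\big)Q_j$$

is encodable. By rule 3, so is each segment (2) at the coefficients $\hat a+\xi(y)$. Rule 1 then gives $F(y)$. The cutoff $\phi$ is a piecewise polynomial with $O(L)$ pieces, degree $O(L)$ and computable rational coefficients. Hence $f(y)$ is encodable on the whole grid. Fourier transforms on the $m$ registers give $M_f/(2\alpha)$.

**The error budget.** An error $\delta'$ in this block adds at most $\sqrt{30\delta'}$ to the error in Proposition 8. The other known operations are polynomially many unitaries, including the compensators in $W$ and the gates $R_j$. A circuit whose block is within $\delta'$ of a unitary implements that unitary with error at most $\sqrt{2\delta'}$. Taking $\delta'$ to be $\varepsilon^2$ divided by a sufficiently large polynomial keeps the total below $\varepsilon/3$.

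If the coarse estimate fails, the same rules still produce circuits of the same size, because $\hat a\in[-1,1]^m$ on every history. Only their accuracy can fail, and that event was charged in Section 6.1.

## References

[1] Manuscript on Heisenberg-limited learning of sparse Pauli Hamiltonians with a fixed minimum query duration, October 2026.

[2] M. Shin, J. Lee and C. Oh. Heisenberg-limited Hamiltonian learning without short-time control. arXiv:2604.27838.

[3] A. Bakshi, A. Liu, A. Moitra and E. Tang. Structure learning of Hamiltonians from real-time evolution. FOCS 2024.

[4] T. Odake, H. Kristjánsson, A. Soeda and M. Murao. Higher-order quantum transformations of Hamiltonian dynamics. arXiv:2303.09788.

[5] Y.-A. Chen, Y. Mo, Y. Liu, L. Zhang and X. Wang. Quantum algorithm for reversing unknown unitary evolutions. arXiv:2403.04704.

[6] T. Odake, S. Yoshida and M. Murao. Analytical lower bound on query complexity for transformations of unknown unitary operations. arXiv:2405.07625.

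[7] Y. Mo, T. Lin and X. Wang. Efficient inversion of unknown unitary operations with structured Hamiltonians. Preprint, 2025.

[8] J. Lai, M. Jing, E. Huang and X. Wang. Algebraic speedups for exact inversion of Hamiltonian evolutions. arXiv:2607.29382.

[9] I. Sardharwalla, T. Cubitt, A. Harrow and N. Linden. Universal refocusing of systematic quantum noise. arXiv:1602.07963.

[10] Z. Chen. The power of forward-only access to unknown quantum dynamics. arXiv:2612.33389.

[11] M. Shin and Y. Tong. Hamiltonian learning and certification via eigenphase engineering. arXiv:2609.26596.

[12] A. Kitaev. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026.

[13] U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. SIAM J. Comput. 23 (1994).

[14] Y. Le Jan and A.-S. Sznitman. Stochastic cascades and 3-dimensional Navier–Stokes equations. Probab. Theory Related Fields 109 (1997).

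[15] A. Alase. Quantum signal processing without angle finding. arXiv:2501.07002.

[16] Ş. Nacu and Y. Peres. Fast simulation of new coins from old. Ann. Appl. Probab. 15 (2005).

[17] D. Berry, A. Childs, R. Cleve, R. Kothari and R. Somma. Simulating Hamiltonian dynamics with a truncated Taylor series. Phys. Rev. Lett. 114, 090502 (2015).

[18] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[19] A. Gilyén, Y. Su, G. H. Low and N. Wiebe. Quantum singular value transformation and beyond. STOC 2019.

[20] J. Haah. Product decomposition of periodic functions in quantum signal processing. Quantum 3, 190 (2019).
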